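\documentclass[pra,aps,10pt,notitlepage,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\ketbra}[2]{|#1\rangle\!\langle#2|}
\newcommand{\ox}{\otimes}
\newcommand{\dg}{\dagger}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\LO}{\mathrm{LO}}
\newcommand{\LOx}{{\mathrm{LO}_\times}}
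\newcommand{\LOCC}{\mathrm{LOCC}}
\newcommand{\SEP}{\mathrm{SEP}}
\newcommand{\PPT}{\mathrm{PPT}}

\begin{document}

\title{Exact Asymptotic Sampling Overhead of Local and One-Way Circuit Knitting\\ for Every Bipartite Unitary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Circuit knitting replaces a nonlocal gate by a signed combination of operations that need no quantum link. Its optimal sampling overhead has been known only for special gates. We determine the regularized overhead of every finite-dimensional bipartite unitary under local operations, under one-way classical communication, and under separable and positive-partial-transpose operations. Each answer is a single-letter expression in four norms of the gate, all computable by semidefinite programming. The same expressions give the one-shot overhead up to a universal constant, or up to a squared logarithm of the dimension for local operations with joint post-processing. With two-way communication, the regularized overhead is the exponential of the logarithmic negativity that the gate can generate, provided that the inverse gate generates no more. This condition covers all Hermitian gates and all evolutions under real Hamiltonians; the general two-way case remains open. Finally, classical communication does help in cutting unitary gates: a weak hopping gate has bounded overhead with two-way communication, but overhead linear in the local dimension with one-way communication or none.
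\end{abstract}

\maketitle

\section{Introduction}

Circuit knitting allows two quantum processors with no quantum link to estimate the expectation values of a circuit that spans both~\cite{BSS,Peng,MF,PS}. Each gate that crosses the partition is written as a quasiprobability decomposition (QPD) into operations that the processors can perform, and the terms are sampled at random. The smallest possible $1$-norm of the coefficients is the sampling overhead, or $\gamma$-factor, of the gate. Since several gates are cheaper to cut together than separately, the ultimate cost per gate is the regularized overhead $\gamma^\infty$.

Exact values are known for Clifford gates~\cite{PS}, for two-qubit gates, and more generally for gates with an operator Schmidt decomposition into local unitaries~\cite{SPS,HL,Ufrecht}. In these cases an explicit QPD meets the lower bound given by the Choi state. For a general gate, Harrow and Lowe~\cite{HL} and Schmitt, Piveteau and Sutter~\cite{SPS} gave an upper bound, called the product extent in Ref.~\cite{HL}. In the other direction, Jing, Zhu and Wang~\cite{JZW} bounded $\gamma^\infty$ from below by the exponentials of an exact entanglement cost and of the max-Rains information. Their bounds based on positive-partial-transpose (PPT) operations remain valid when mid-circuit measurement outcomes enter the post-processing~\cite{PSS}.

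Two basic questions have remained. What is the optimal overhead of a general bipartite unitary? And does classical communication ever reduce it? Communication helps in cutting wires~\cite{BPS} and certain channels~\cite{PSS}, but it gives no advantage for the gates listed above. Both questions are raised in Ref.~\cite{SPS}, and the second is still recorded as open in Ref.~\cite{Johnson}.

\subsection{Summary of results}

For a finite family of operators $a=(a_i)$, define its column and row sizes
\begin{equation}
c(a)=\Big\|\sum_i a_i^\dg a_i\Big\|,\qquad r(a)=\Big\|\sum_i a_i a_i^\dg\Big\|.
\end{equation}
To a bipartite operator $K$ we attach four numbers,
\begin{equation}\label{eq:N}
N_{pq}(K)=\inf\Big\{p(a)\,q(b)\;:\;K=\sum_i a_i\ox b_i\Big\},\qquad p,q\in\{c,r\}.
\end{equation}
They are squares of Haagerup-type tensor norms, and each can be computed by a semidefinite program (SDP). We prove that, for every finite-dimensional bipartite unitary $U$,
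\begin{equation}\label{eq:main}
\begin{aligned}
\gamma^\infty_{\LOx}(U)&=\max\big\{N_{cc},\,N_{cr},\,N_{rc},\,\sqrt{N_{cc}N_{rr}}\big\},\\
\gamma^\infty_{\LO}(U)&=\max\{N_{cc},\,N_{cr},\,N_{rc}\},\\
\gamma^\infty_{\to}(U)&=\max\{N_{cc},\,N_{cr}\},\\
\gamma^\infty_{\SEP}(U)=\gamma^\infty_{\PPT}(U)&=N_{cc}.
\end{aligned}
\end{equation}
Here $\LOx$ and $\LO$ denote local operations with product and with joint post-processing, $\to$ allows classical communication from Alice to Bob, and $\SEP$ denotes separable operations.

The number $\log N_{cc}(U)$ is the largest logarithmic negativity $E_N(U)$ that $U$ can create from a pure product state. For local operations and two-way classical communication (LOCC) we prove
\begin{equation}\label{eq:mainlocc}
\gamma^\infty_{\LOCC}(U)=2^{E_N(U)}\qquad\text{if } E_N(U^\dg)\le E_N(U).
\end{equation}
The equality also holds for all controlled unitaries. For an arbitrary gate we obtain only upper and lower bounds on $\gamma^\infty_{\LOCC}$.

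These formulas answer the question about communication. It lowers the regularized overhead already for a gate on two qutrits, and the gain from two-way over one-way communication is unbounded. The formulas also show that the product extent can exceed the optimal overhead without communication by an unbounded factor. All statements concern the $1$-norm of exact QPDs. We do not bound the gate count of the local operations.

The main tools are the noncommutative Grothendieck and Khintchine inequalities~\cite{Haagerup,Pisier,LPP,HM}, which we combine with the double Hadamard test of Refs.~\cite{HL,SPS}. The same tensor norms have been used for quantum games~\cite{CJPP,RV}. The new ingredients are lower bounds that detect the direction of communication, and three protocols that meet them. One knits the gate together with an entangled state that is then discarded. One recombines different amounts of such entanglement in post-processing. One interferes two one-way protocols that run in opposite directions.

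Section~\ref{sec:prelim} defines the knitting models and lists the properties of the four norms. Section~\ref{sec:main} states the main theorems. Section~\ref{sec:appl} applies them to specific gates and to circuits, and Sec.~\ref{sec:concl} discusses what is left open. The proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

All spaces are finite-dimensional, logarithms are binary, and $\|\cdot\|$ is the operator norm. A bipartite operator is a linear map $K:\cH_A\ox\cH_B\to\cH_{A'}\ox\cH_{B'}$, where Alice holds $A,A'$ and Bob holds $B,B'$. We write $[K]$ for the map $\rho\mapsto K\rho K^\dg$. A gate is a unitary $U$ on $\cH_A\ox\cH_B$, with local dimensions $d_A,d_B\ge2$.

\subsection{Simulation of bipartite gates}

A \emph{weighted operation} is a map $\sum_k w_k\cE_k$, where $(\cE_k)$ is a quantum instrument and $w_k\in[-1,1]$. One simulates it by running the instrument and multiplying the final readout by $w_k$~\cite{PSS}. A trace-nonincreasing instrument can be completed by an outcome of weight zero. We consider the following classes.
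\begin{itemize}
\item $\LOx$: product instruments $(\cA_k\ox\cB_l)$ with weights $w_{kl}=u_kv_l$, where $u_k,v_l\in[-1,1]$. This is the local model of Refs.~\cite{PS,SPS,HL}.
\item $\LO$: product instruments with arbitrary weights $w_{kl}\in[-1,1]$. No communication takes place during the run.
\item $\to$: instruments $(\cA_k\ox\cB_{l|k})$ in which Bob's instrument depends on Alice's outcome. The class $\leftarrow$ is its mirror image.
\item $\LOCC$: all LOCC instruments.
\item $\SEP$ and $\PPT$: instruments whose elements have separable, respectively PPT, Choi matrices.
\end{itemize}
Each class is contained in those listed after it. For a class $\cF$, let
\begin{equation}
\gamma_\cF(\cM)=\inf\Big\{\sum_j|\kappa_j| \;:\; \cM=\sum_j\kappa_j\cM_j,\ \kappa_j\in\mathbb R,\ \cM_j\in\cF\Big\}.
\end{equation}
We abbreviate $\gamma_\cF([K])$ to $\gamma_\cF(K)$. Then $O(\gamma_\cF(U)^2/\delta^2)$ shots suffice to estimate a normalized observable within error $\delta$. The regularized overhead $\gamma_\cF^\infty(U)=\lim_n\gamma_\cF(U^{\ox n})^{1/n}$ exists by submultiplicativity.

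\begin{remark}\label{rem:channels}
Ref.~\cite{JZW} decomposes into channels, without weights. For $\LOCC$, $\SEP$ and $\PPT$ this gives the same regularized overhead.
\end{remark}
Indeed, by mixing the terms and rounding the weights randomly to $\pm1$, a QPD of $1$-norm $\kappa$ becomes $[U]=\kappa(\cE_+-\cE_-)$ for a single instrument. If $\cR$ replaces its input by a fixed product state, then
\[
[U]=\kappa(\cE_++\cR\cE_-)-\kappa(\cE_-+\cR\cE_+)+\cR .
\]
This is a decomposition into channels of the same class with $1$-norm $2\kappa+1$.

\subsection{Four norms of a bipartite operator}

For a density operator $\rho$ on the appropriate space, put $\iota^\rho_c(a)=a\sqrt\rho$ and $\iota^\rho_r(a)=\sqrt\rho\,a$. We regard
\begin{equation}
v_{pq}^{\rho,\omega}(K)=(\iota_p^\rho\ox\iota_q^\omega)(K)
\end{equation}
as a vector in the tensor product of two Hilbert--Schmidt spaces, and write $\|v\|_S$ for the sum of its Schmidt coefficients. The next lemma collects standard facts about Haagerup and diamond norms~\cite{Pisier,Watrous,CJPP}. Appendix~\ref{app:norms} proves them in the form that we need.

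\begin{lemma}\label{lem:norms}
For all $p,q\in\{c,r\}$ the following hold.
\begin{enumerate}
\item[(i)] $\sqrt{N_{pq}(K)}=\max_{\rho,\omega}\|v^{\rho,\omega}_{pq}(K)\|_S$.
\item[(ii)] $\sqrt{N_{pq}}$ is a norm, it equals $\|a\|\|b\|$ on $a\ox b$, and it is the value of an SDP of size polynomial in the dimensions.
\item[(iii)] $N_{pq}(K\ox K')=N_{pq}(K)N_{pq}(K')$, and $N_{pq}(KK')\le N_{pq}(K)N_{pq}(K')$.
\item[(iv)] $N_{rr}(K)=N_{cc}(K^\dg)=N_{cc}(K^T)$, with the transpose taken in a product basis.
\end{enumerate}
\end{lemma}

In particular, the four numbers are invariant under local unitaries. The vector $v_{cc}^{\rho,\omega}(U)$ is the output of $U$ on a product of purifications of $\rho$ and $\omega$. A pure state $v$ has logarithmic negativity $2\log\|v\|_S$~\cite{VW}. Therefore
\begin{equation}
N_{cc}(U)=2^{E_N(U)},\qquad N_{rr}(U)=2^{E_N(U^\dg)},
\end{equation}
where $E_N(U)$ is the largest logarithmic negativity that $U$ creates from a pure product state with local ancillas.

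\section{Sampling cost is determined by the four norms}\label{sec:main}

Throughout this section $U$ is an arbitrary gate and $N_{pq}=N_{pq}(U)$. Each regularized statement follows by applying the one-shot bounds to $U^{\ox n}$ and using Lemma~\ref{lem:norms}(iii). All lower bounds are proved in Appendix~\ref{app:lower}.

\subsection{LO-assisted sampling cost}

\begin{theorem}\label{thm:LO}
Let $\Gamma_\LO=\max\{N_{cc},N_{cr},N_{rc}\}$ and $\Gamma_\times=\max\{\Gamma_\LO,\sqrt{N_{cc}N_{rr}}\}$. Then
\begin{equation}
\Gamma_\times\le\gamma_\LOx(U)\le36\,\Gamma_\times,\qquad
\Gamma_\LO\le\gamma_\LO(U)\le72\,\lceil\log d_A\rceil^2\,\Gamma_\LO .
\end{equation}
Hence $\gamma^\infty_\LOx(U)=\Gamma_\times$ and $\gamma^\infty_\LO(U)=\Gamma_\LO$.
\end{theorem}

The upper bounds are proved in Appendix~\ref{app:LO}. Applied to $U$ itself, the double Hadamard test costs about $\max_{p,q}N_{pq}$. We apply it instead to $\ket{\Phi_t}\ox U$, which also prepares a maximally entangled state of Schmidt rank $t$. This multiplies $N_{cc}$ by $t$ and divides $N_{rr}$ by $t$, and balancing the two gives their geometric mean. With joint post-processing, different parts of $U$ can use different values of $t$, and the dependence on $N_{rr}$ disappears.

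\subsection{LOCC-, SEP- and PPT-assisted sampling cost}

\begin{theorem}\label{thm:oneway}
Let $\Gamma_\to=\max\{N_{cc},N_{cr}\}$. Then
\begin{equation}
\Gamma_\to\le\gamma_\to(U)\le12\,\Gamma_\to ,
\end{equation}
and hence $\gamma^\infty_\to(U)=\Gamma_\to$. The same holds for $\leftarrow$ with $N_{rc}$ in place of $N_{cr}$.
\end{theorem}

Each direction of communication thus removes one term from the maximum, and $\gamma_\LO^\infty=\max\{\gamma^\infty_\to,\gamma^\infty_\leftarrow\}$ for every gate.

\begin{theorem}\label{thm:twoway}
We have
\begin{align}
N_{cc}&\le\gamma_\PPT(U)\le\gamma_\SEP(U)\le 2N_{cc}+1,\label{eq:sep}\\
N_{cc}&\le\gamma_\LOCC(U)\le24\max\big\{N_{cc},\sqrt{N_{cc}N_{rr}}\big\}.\label{eq:locc}
\end{align}
The upper bound in Eq.~\eqref{eq:locc} uses a single simultaneous exchange of messages. In particular, $\gamma^\infty_\PPT(U)=\gamma^\infty_\SEP(U)=2^{E_N(U)}$.
\end{theorem}

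The protocols for both theorems are given in Appendix~\ref{app:LOCC}.

\begin{corollary}\label{cor:LOCC}
If $\min\{N_{rr},N_{cr},N_{rc}\}\le N_{cc}$, then
\begin{equation}
\gamma^\infty_\LOCC(U)=2^{E_N(U)},\qquad \gamma_\LOCC(U)\le24\cdot2^{E_N(U)}.
\end{equation}
The condition holds
\begin{enumerate}
\item[(a)] when $U^\dg$ or $U^T$ equals $U$ up to local unitaries, and so for every Hermitian gate and every $e^{-iHt}$ with $H$ real in a product basis;
\item[(b)] for every controlled unitary $\sum_x\ketbra xx_A\ox V_x$;
\item[(c)] for at least one of $U$ and $U^\dg$, whatever the gate $U$.
\end{enumerate}
\end{corollary}
\begin{proof}
The first claim follows from Theorems~\ref{thm:oneway} and~\ref{thm:twoway}. Items (a) and (c) follow from Lemma~\ref{lem:norms}(iv). The infimum in Eq.~\eqref{eq:N} is attained on a decomposition of minimal length (Appendix~\ref{app:norms}). In case (b), Alice's operators in any such decomposition are diagonal. Thus $c(a)=r(a)$, and $N_{rc}=N_{cc}$.
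\end{proof}

\begin{remark}\label{rem:rains}
For a unitary, the max-Rains bound of Jing, Zhu and Wang~\cite{JZW} equals $2^{E_N(U)}$ (Appendix~\ref{app:LOCC}). It is therefore always attained by separable operations, and it is attained by LOCC under the condition of Corollary~\ref{cor:LOCC}.
\end{remark}

\section{Power and limitation of classical communication in circuit knitting}\label{sec:appl}

\subsection{Sampling cost for specific operations}

We first check the formulas against known values. Suppose that $U=\sum_ku_k\,a_k\ox b_k$, where each family consists of unitaries that are orthogonal in the Hilbert--Schmidt inner product. The triangle inequality, and Lemma~\ref{lem:norms}(i) with maximally mixed states, give $N_{pq}=(\sum_k|u_k|)^2$ for all $p,q$. This recovers the regularized values of Refs.~\cite{SPS,HL}. For a diagonal gate $\sum_{x,y}M_{xy}\ketbra{xy}{xy}$ the four numbers also coincide. By Eq.~\eqref{eq:N}, its regularized overhead in every model is the square of the Schur multiplier norm of $M$.

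To separate the models, let each party hold a site that is either empty, $\ket0$, or occupied by a particle in one of $m$ internal states. Consider the hopping gate
\begin{equation}
U_\theta=e^{i\theta H},\qquad H=\sum_{k=1}^m\big(\ketbra0k\ox\ketbra k0+\ketbra k0\ox\ketbra0k\big),\qquad 0\le\theta\le\frac\pi2 .
\end{equation}

\begin{proposition}\label{prop:hop}
For $\cF\in\{\LOx,\LO,\to,\leftarrow\}$,
\begin{equation}
\gamma^\infty_\LOCC(U_\theta)=(1+\sqrt m\,\sin\theta)^2,\qquad \gamma^\infty_\cF(U_\theta)=(1+m\sin\theta)^2 .
\end{equation}
\end{proposition}

For two qutrits ($m=2$) at $\theta=\pi/2$, the two values are $3+2\sqrt2\approx5.83$ and $9$. For $\sin\theta=m^{-1/2}$, a single gate has $\gamma_\LOCC\le96$, while $\gamma_\cF>m$ in all four weaker models. So LOCC is strictly more powerful than local operations for cutting unitary gates, which answers Question~1 of Ref.~\cite{SPS}.

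The advantage has a sharp limit. Since $r(a)\le\tr\sum_ia_i^\dg a_i\le d_A\,c(a)$, and likewise for Bob, every gate with local dimensions at most $d$ satisfies $\Gamma_\times\le dN_{cc}$. Thus
\begin{equation}
\gamma^\infty_\LOx(U)\le d\,\gamma^\infty_\LOCC(U).
\end{equation}
The gate $U_{\pi/2}$ attains the ratio $(1-o(1))d$ as $d=m+1$ grows.

We next compare with the product extent $\xi(U)$ of Ref.~\cite{HL}. It is the minimum of $2\|u\|_1^2-\|u\|_2^2$ over all decompositions $U=\sum_ku_k\,a_k\ox b_k$ into local unitaries. Let $\phi_0,\phi_1,\phi_2$ be orthogonal maximally entangled unit vectors of Schmidt ranks $1$, $m$ and $m^2$. Let $V_m$ act as $\phi_0\mapsto\phi_1\mapsto\phi_2\mapsto\phi_0$ and fix their orthogonal complement. This gate destroys more entanglement than it creates, an asymmetry first exhibited in Refs.~\cite{LSW,HS}.

\begin{proposition}\label{prop:extent}
For every gate, $\xi^\infty(U):=\lim_n\xi(U^{\ox n})^{1/n}=\max_{p,q}N_{pq}(U)$. Moreover,
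\begin{equation}
\gamma^\infty_\LO(V_m)=\Theta(m),\qquad\gamma^\infty_\LOx(V_m)=\Theta(m^{3/2}),\qquad\xi^\infty(V_m)=\Theta(m^2).
\end{equation}
\end{proposition}

Thus the product extent is not optimal in general, and the two conventions for local post-processing are inequivalent. Both propositions are proved in Appendix~\ref{app:examples}.

\subsection{Cost for knitting multiple instances of bipartite gates}

The constants in our bounds are paid once for a whole circuit.

\begin{corollary}\label{cor:circuit}
Let a unitary circuit $C$ consist of gates $U_1,\dots,U_n$ across the partition, interleaved with arbitrary local unitaries. The upper bounds of Theorems~\ref{thm:LO}--\ref{thm:twoway} hold for $C$ with $\prod_jN_{pq}(U_j)$ in place of $N_{pq}$, and with $d_A$ the dimension of Alice's whole register. In particular, if $E_N(U_j^\dg)\le E_N(U_j)$ for all $j$, then
\begin{equation}\label{eq:circuit}
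\gamma_\LOCC(C)\le24\cdot2^{\sum_jE_N(U_j)} .
\end{equation}
For $C=\bigotimes_jU_j$, Eq.~\eqref{eq:circuit} is tight up to the factor $24$.
\end{corollary}
\begin{proof}
Lemma~\ref{lem:norms}(ii) and (iii) give $N_{pq}(C)\le\prod_jN_{pq}(U_j)$, with equality for the tensor product. All the bounds are nondecreasing in each $N_{pq}$.
\end{proof}

The resulting QPD depends on the local unitaries in $C$. It is not a black-box cut in the sense of Ref.~\cite{SPS}.

\section{Concluding remarks}\label{sec:concl}

Four semidefinite programs determine the asymptotic cost of knitting any bipartite unitary with local, one-way, separable or PPT operations. The term $N_{cc}$ measures the entanglement that the gate creates and is paid in every model. The terms $N_{cr}$ and $N_{rc}$ enter the local and one-way formulas when communication in the corresponding direction is missing.

One case of two-way knitting is not settled here. If $N_{cc}$ is strictly the smallest of the four numbers, we know only that
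\[
N_{cc}\le\gamma_\LOCC^\infty(U)\le\min\big\{N_{cr},\,N_{rc},\,\sqrt{N_{cc}N_{rr}}\big\}.
\]
We also do not know when the rates in Eqs.~\eqref{eq:main} and~\eqref{eq:mainlocc} can be reached by short local circuits or by black-box cuts. A formula for noisy channels would have to include the regularized robustness of entanglement of mixed states, and is likely to need other methods.

\appendix

\bigskip
\begin{center}\textbf{\large Appendix}\end{center}

Appendix~\ref{app:norms} develops the four norms, and Appendix~\ref{app:lower} proves the lower bounds. Appendix~\ref{app:tools} converts decompositions of an operator into QPDs. Appendices~\ref{app:LO} and~\ref{app:LOCC} construct the protocols without and with communication. Appendix~\ref{app:examples} treats the examples.

\section{Notation and properties of the four norms}\label{app:norms}

We write $\|\cdot\|_2$ for the Hilbert--Schmidt or Euclidean norm. For every family $a$ and $p\in\{c,r\}$,
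\begin{equation}\label{eq:pmax}
p(a)=\max_\rho\sum_i\|\iota^\rho_p(a_i)\|_2^2 .
\end{equation}

Let $K\neq0$, and fix a decomposition $K=\sum_{j=1}^\ell a^0_j\ox b^0_j$ in which both families are linearly independent. The decompositions of minimal length are exactly
\[
a_i=\sum_jG_{ij}a^0_j,\qquad b_i=\sum_j(G^{-1})_{ji}b^0_j ,
\]
with $G$ invertible. Define positive linear maps on $\ell\times\ell$ matrices by
\begin{align*}
\cP_c(X)&=\sum_{j,k}X_{jk}\,a_j^{0\dg}a^0_k,&
\cP_r(X)&=\sum_{j,k}X_{jk}\,a^0_ka_j^{0\dg},\\
\cQ_c(X)&=\sum_{j,k}X_{jk}\,b_k^{0\dg}b^0_j,&
\cQ_r(X)&=\sum_{j,k}X_{jk}\,b^0_jb_k^{0\dg}.
\end{align*}
Put $\alpha_p(X)=\|\cP_p(X)\|$ and $\beta_q(X)=\|\cQ_q(X)\|$. On positive matrices these functions are monotone, subadditive and homogeneous. For $X=G^\dg G$, direct substitution gives
\begin{equation}\label{eq:X}
p(a)=\alpha_p(X),\qquad q(b)=\beta_q(X^{-1}).
\end{equation}
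Given two matrices $X,Y>0$, we can choose $G$ so that $X=G^\dg G$ and $Y=G^\dg\operatorname{diag}(y)G$, a device also used in Ref.~\cite{PSh}. Then Eq.~\eqref{eq:X} holds together with
\begin{equation}\label{eq:Y}
p\big((y_i^{1/2}a_i)_i\big)=\alpha_p(Y),\qquad q\big((y_i^{-1/2}b_i)_i\big)=\beta_q(Y^{-1}).
\end{equation}
If $Y\le X$, then $0<y_i\le1$ for all $i$.

\begin{proof}[Proof of Lemma~\ref{lem:norms}]
(i) Let $S$ be the maximum on the right-hand side. For any decomposition of $K$, the triangle and Cauchy--Schwarz inequalities and Eq.~\eqref{eq:pmax} give $S\le\sqrt{p(a)q(b)}$. Hence, for every $X>0$,
\begin{equation}\label{eq:chain}
2S\le2\sqrt{N_{pq}(K)}\le2\sqrt{\alpha_p(X)\beta_q(X^{-1})}\le\alpha_p(X)+\beta_q(X^{-1}).
\end{equation}
The function
\[
f(X;\rho,\omega)=\tr\rho\,\cP_p(X)+\tr\omega\,\cQ_q(X^{-1})=\sum_i\big(\|\iota_p^\rho(a_i)\|_2^2+\|\iota_q^\omega(b_i)\|_2^2\big)
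\]
is continuous, convex in $X$, and affine in $(\rho,\omega)$, which ranges over a compact convex set. By Sion's minimax theorem, the infimum over $X$ of the last expression in Eq.~\eqref{eq:chain} equals $\max_{\rho,\omega}g(\rho,\omega)$, where $g=\inf_Xf$.

Suppose first that $\rho$ and $\omega$ are invertible. The Schmidt decomposition $v^{\rho,\omega}_{pq}(K)=\sum_is_i\,e_i\ox e_i'$ then has $\ell$ terms. It pulls back to a minimal decomposition of $K$ with $\iota_p^\rho(a_i)=\sqrt{s_i}\,e_i$ and $\iota_q^\omega(b_i)=\sqrt{s_i}\,e_i'$. So $g(\rho,\omega)\le2\sum_is_i\le2S$. For general states, mix in a fraction $\epsilon$ of the maximally mixed states. As $g$ is concave and nonnegative, $(1-\epsilon)g(\rho,\omega)\le2S$ for every $\epsilon>0$. The infimum is therefore $2S$, which proves (i).

The infimum is attained. Indeed, linear independence gives $\alpha_p(X)\ge\delta\|X\|$ and $\beta_q(X^{-1})\ge\delta\|X^{-1}\|$ for some $\delta>0$, so the sublevel sets are compact. At a minimizer, all the inequalities in Eq.~\eqref{eq:chain} are equalities.

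(ii) The norm property and the value on products follow from (i). By the above and the Schur complement criterion,
\[
2\sqrt{N_{pq}(K)}=\min\left\{\mu+\nu\;:\;\cP_p(X)\le\mu I,\ \ \cQ_q(X')\le\nu I,\ \ \begin{pmatrix}X&I\\I&X'\end{pmatrix}\ge0\right\}.
\]

(iii) For two families we have $p\big((a_i\ox a_j')_{ij}\big)=p(a)p(a')$ and $p\big((a_ia_j')_{ij}\big)\le p(a)p(a')$. This gives both upper bounds. Product states in (i) give the lower bound for $K\ox K'$.

(iv) Taking adjoints or transposes exchanges $c$ and $r$.
\end{proof}

By rescaling a minimizer, we obtain the following form of the definition. Whenever $\mu,\nu>0$ and $\mu\nu\ge N_{pq}(K)$, there is a matrix $X_{pq}>0$ with
\begin{equation}\label{eq:Xpq}
\alpha_p(X_{pq})\le\mu,\qquad\beta_q(X_{pq}^{-1})\le\nu .
\end{equation}
The next lemma merges four such matrices into one decomposition. It is a weighted, dual version of the familiar splitting of a bilinear form into four parts~\cite{KS,Pisier}.

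\begin{lemma}\label{lem:common}
Suppose that positive numbers $\mu_c,\mu_r,\nu_c,\nu_r$ satisfy $\mu_p\nu_q\ge N_{pq}(K)$ for all $p,q$. Then $K$ has a single decomposition with $p(a)\le2\mu_p$ and $q(b)\le2\nu_q$ for all $p,q$.
\end{lemma}
\begin{proof}
Choose $X_{pq}$ as in Eq.~\eqref{eq:Xpq} for the pair $(\mu_p,\nu_q)$, and set
\[
X=(X_{cc}^{-1}+X_{rc}^{-1})^{-1}+(X_{cr}^{-1}+X_{rr}^{-1})^{-1}.
\]
Inversion reverses the order of positive matrices. Hence $X\le X_{pc}+X_{pr}$ for each $p$, and $X^{-1}\le X_{cq}^{-1}+X_{rq}^{-1}$ for each $q$. Now apply Eq.~\eqref{eq:X}.
\end{proof}

\section{Proof of the lower bounds}\label{app:lower}

For each pair $p,q$, take optimal states $\rho,\omega$ in Lemma~\ref{lem:norms}(i), and let $(e_i)$ and $(e'_i)$ be the Schmidt vectors of $v_{pq}^{\rho,\omega}(U)$. Define a linear functional by
\begin{equation}
T_{pq}(a\ox b)=\sum_ix_i(a)\,x_i'(b),\qquad x_i(a)=\langle e_i,\iota_p^\rho(a)\rangle,\quad x'_i(b)=\langle e'_i,\iota_q^\omega(b)\rangle .
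\end{equation}
Then $T_{pq}(U)=\sqrt{N_{pq}(U)}$. Bessel's inequality gives $\|x(a)\|_2\le\|\iota_p^\rho(a)\|_2\le\|a\|$, and likewise for $x'(b)$.

For two linear functionals $T,T'$ and a map $\cM=\sum_jw_j[K_j]$, put
\[
\Lambda_{T,T'}(\cM)=\sum_jw_j\,T(K_j)\,\overline{T'(K_j)} .
\]
This is a matrix element of the Choi matrix of $\cM$, so it is well defined and linear in $\cM$. If $|\Lambda_{T,T'}|\le1$ on $\cF$, then $\gamma_\cF(U)\ge|T(U)T'(U)|$.

We may refine each local instrument so that every outcome has one Kraus operator. We will use the elementary fact that
\begin{equation}\label{eq:comb}
\sum_lF_l^\dg F_l\le I\ \text{ and }\ \|z\|_2\le1\quad\Longrightarrow\quad\Big\|\sum_lz_lF_l\Big\|\le1 .
\end{equation}

\emph{One-way operations.} The Kraus operators are $E_k\ox F_{kl}$, where $\sum_kE_k^\dg E_k\le I$ and, for each $k$, $\sum_lF_{kl}^\dg F_{kl}\le I$. Let $T=T_{cq}$, with either value of $q$. By Eq.~\eqref{eq:comb},
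\[
\sum_l|T(E_k\ox F_{kl})|^2=\max_{\|z\|_2=1}\Big|T\Big(E_k\ox\sum_lz_lF_{kl}\Big)\Big|^2\le\|E_k\sqrt\rho\|_2^2 .
\]
The sum of the right-hand side over $k$ is at most one. So $|\Lambda_{T,T}|\le1$ on the class $\to$, and $\gamma_\to(U)\ge\max\{N_{cc},N_{cr}\}$. By symmetry, $\gamma_\leftarrow(U)\ge\max\{N_{cc},N_{rc}\}$.

\emph{Local operations.} The class $\LO$ lies in both one-way classes. Hence $\gamma_\LOx(U)\ge\gamma_\LO(U)\ge\Gamma_\LO$.

\emph{Product weights.} For $\cM=\sum_{k,l}u_kv_l[E_k\ox F_l]$ in $\LOx$, define matrices
\[
M_{kl}=u_kv_l\,T_{cc}(E_k\ox F_l),\qquad M'_{kl}=T_{rr}(E_k\ox F_l).
\]
With the vectors $x,x'$ belonging to $T_{cc}$, the matrix $M$ is the product of $(u_kx_i(E_k))_{ki}$ and $(v_lx_i'(F_l))_{il}$. Both factors have Hilbert--Schmidt norm at most one by Eq.~\eqref{eq:pmax}. So $M$ has trace norm at most one. For unit vectors $z,z'$, Eq.~\eqref{eq:comb} gives
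\[
\Big|\sum_{k,l}z_kz'_lM'_{kl}\Big|\le\Big\|\sum_kz_kE_k\Big\|\,\Big\|\sum_lz_l'F_l\Big\|\le1 .
\]
Thus $\|M'\|\le1$, and $|\Lambda_{T_{cc},T_{rr}}(\cM)|=|\tr MM'^\dg|\le1$. It follows that $\gamma_\LOx(U)\ge\sqrt{N_{cc}N_{rr}}$.

\emph{PPT operations.} This is the Choi-state argument of Ref.~\cite{PS} with an optimized input. Let $\psi$ be a product of local purifications of the optimal states for $N_{cc}$, and let $T_B$ transpose all of Bob's systems. The elements of a PPT instrument map $\psi$ to PPT operators whose traces sum to one. Hence $\|\cM(\psi)^{T_B}\|_1\le1$ for every $\cM\in\PPT$. On the other hand, $\|(U\psi U^\dg)^{T_B}\|_1=N_{cc}$. Therefore $\gamma_\LOCC(U)\ge\gamma_\SEP(U)\ge\gamma_\PPT(U)\ge N_{cc}$. \qed

\section{From operator decompositions to quasiprobability decompositions}\label{app:tools}

Call a bipartite operator \emph{elementary} if it can be written as $\EE_x\,a_x\ox b_x$, for a finitely valued random variable $x$, in one of the following ways:
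\begin{itemize}
\item type $0$: $\|a_x\|\le1$ and $\|b_x\|\le1$ for all $x$;
\item type $\to$: $\EE_x\,a_x^\dg a_x\le I$, and $\|b_x\|\le1$ for all $x$;
\item type $\leftarrow$: $\|a_x\|\le1$ for all $x$, and $\EE_x\,b_x^\dg b_x\le I$.
\end{itemize}
For type $0$, the next lemma is the double Hadamard test of Refs.~\cite{HL,SPS}.

\begin{lemma}\label{lem:interfere}
Let $K=\sum_u\lambda_uK_u$ with $\lambda_u\ge0$ and all $K_u$ elementary. Then $[K]$ has a QPD of $1$-norm at most $2(\sum_u\lambda_u)^2$ into LOCC operations with one simultaneous exchange of messages. If all $K_u$ have type $\to$, the operations lie in $\to$. If all have type $0$, they lie in $\LOx$.
\end{lemma}
\begin{proof}
We have $K\rho K^\dg=\sum_{u,u'}\lambda_u\lambda_{u'}\,\frac12(K_u\rho K_{u'}^\dg+K_{u'}\rho K_u^\dg)$. So it suffices to simulate $\rho\mapsto\frac12(K_0\rho K_1^\dg+K_1\rho K_0^\dg)$ with $1$-norm $2$, for two possibly equal elementary operators. Write $K_u=\EE\,a^u_{x_u}\ox b^u_{x_u}$ for $u\in\{0,1\}$, with $x_0$ and $x_1$ independent.

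If $K_u$ has type $0$, then $x_u$ is drawn in advance as part of the index of the QPD. Let $x_A$ list the variables $x_u$ of type $\to$, and let $x_B$ list those of type $\leftarrow$. Factor Alice's operator as $a^u_{x_u}=a_u''a_u'$, where
\[
(a_u',a_u'')=\begin{cases}(a^u_{x_u},\,I)&\text{if $K_u$ has type }\to,\\ (I,\,a^u_{x_u})&\text{otherwise.}\end{cases}
\]
Then $a'_u$ does not depend on $x_B$, $\EE_{x_A}a_u'^\dg a_u'\le I$, and $\|a_u''\|\le1$. Factor Bob's operators in the mirror way. The protocol has three steps.
\begin{enumerate}
\item Alice applies the trace-nonincreasing instrument with outcome $x_A$ and Kraus operators
\[
\ket\psi\mapsto\sqrt{\Pr(x_A)/2}\;\big(a_0'\ket\psi\oplus a_1'\ket\psi\big).
\]
Bob does the same with his operators and obtains $x_B$.
\item They exchange $x_A$ and $x_B$.
\item Alice applies the contraction $a_0''\oplus a_1''$ as a single Kraus operator, and Bob applies $b_0''\oplus b_1''$.
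\end{enumerate}
A party whose operation fails continues arbitrarily and sets its weight to zero. Identify $\cH_{A'}\oplus\cH_{A'}$ with $\mathbb C^2\ox\cH_{A'}$, and similarly for Bob. The successful runs implement the map $\EE_{x_0,x_1}[\hat a\ox\hat b]$, where
\[
\hat a=\frac1{\sqrt2}\sum_u\ket u\ox a^u_{x_u},\qquad\hat b=\frac1{\sqrt2}\sum_u\ket u\ox b^u_{x_u}.
\]
By independence, the $\bra{00}\cdot\ket{11}$ block of the output is $\frac14K_0\rho K_1^\dg$.

Let $\cM_x$ be the weighted operation in which both parties finally measure $\sigma_x$ on their qubits and use the outcomes as weights. Define $\cM_y$ in the same way with $\sigma_y$. Since $\sigma_x\ox\sigma_x-\sigma_y\ox\sigma_y=2(\ketbra{00}{11}+\ketbra{11}{00})$,
\[
\cM_x(\rho)-\cM_y(\rho)=\tfrac12(K_0\rho K_1^\dg+K_1\rho K_0^\dg).
\]
All weights are products. Bob sends nothing if no operator has type $\leftarrow$, and neither party sends anything if both have type $0$.
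\end{proof}

Elementary operators are supplied by two published inequalities. Both are stated for square matrices. They extend to rectangular ones by padding with zeros and compressing.

The first is the noncommutative Grothendieck inequality, with Haagerup's constant~\cite{Haagerup}. For every bounded bilinear form $V$ on a pair of $C^*$-algebras, there are states $\varphi_1,\varphi_2,\psi_1,\psi_2$ such that
\[
|V(a,b)|\le\|V\|\,\big(\varphi_1(a^\dg a)+\varphi_2(aa^\dg)\big)^{1/2}\big(\psi_1(b^\dg b)+\psi_2(bb^\dg)\big)^{1/2}.
\]
The norm $\|V\|$ is dual to the projective norm $\|K\|_\pi=\min\sum_j\|a_j\|\|b_j\|$, where the minimum is over all decompositions of $K$. By the Cauchy--Schwarz inequality, every decomposition $K=\sum_ia_i\ox b_i$ therefore satisfies
\begin{equation}\label{eq:GT}
\|K\|_\pi^2\le\big(c(a)+r(a)\big)\big(c(b)+r(b)\big).
\end{equation}
The operator $K/\|K\|_\pi$ has type $0$, so Lemma~\ref{lem:interfere} gives
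\begin{equation}\label{eq:LOx}
\gamma_\LOx(K)\le2\|K\|_\pi^2 .
\end{equation}

The second is the dual form of the noncommutative Khintchine inequality~\cite{LPP}, as proved in Ref.~\cite[Lemma~2.13]{HM}. Let $\varepsilon=(\varepsilon_i)$ be independent uniform signs. For every finite family of matrices $b$, there is a matrix-valued function $h(\varepsilon)$ with
\[
\EE\,\varepsilon_ih(\varepsilon)=b_i\ \text{ for all }i,\qquad\|h(\varepsilon)\|^2\le3\max\{c(b),r(b)\}\ \text{ for all }\varepsilon .
\]
Put $a_\varepsilon=\sum_i\varepsilon_ia_i$. Then $\sum_ia_i\ox b_i=\EE\,a_\varepsilon\ox h(\varepsilon)$ and $\EE\,a_\varepsilon^\dg a_\varepsilon\le c(a)I$. Consequently,
\begin{equation}\label{eq:KH}
\sum_ia_i\ox b_i=\lambda K_0\quad\text{with $K_0$ of type $\to$ and}\quad\lambda^2=3\,c(a)\max\{c(b),r(b)\}.
\end{equation}
The mirror statement holds for type $\leftarrow$.

\section{Proof of Theorem~\ref{thm:LO} for LO-assisted sampling cost}\label{app:LO}

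\emph{Product weights.} Put $t_0=\Gamma_\times/N_{cc}\ge1$, and set
\[
\mu_c=\nu_c=\sqrt{N_{cc}},\qquad\mu_r=\nu_r=t_0\sqrt{N_{cc}} .
\]
Then $\mu_c\nu_r=\mu_r\nu_c=\Gamma_\times\ge\max\{N_{cr},N_{rc}\}$, and $\mu_r\nu_r=\Gamma_\times^2/N_{cc}\ge N_{rr}$. Take the decomposition $U=\sum_ia_i\ox b_i$ of Lemma~\ref{lem:common}. With $t=\lceil t_0\rceil$, consider the isometry
\[
\widetilde U=\ket{\Phi_t}\ox U=\frac1{\sqrt t}\sum_{l=1}^t\sum_i(\ket l\ox a_i)\ox(\ket l\ox b_i).
\]
The family $(\ket l\ox a_i)_{l,i}$ has column size $t\,c(a)$ and row size $r(a)$, and likewise for Bob. By Eq.~\eqref{eq:GT} and $1\le t/t_0\le2$,
\[
\|\widetilde U\|_\pi^2\le\frac{4N_{cc}(t+t_0)^2}{t}=4\Gamma_\times\Big(\frac t{t_0}+2+\frac{t_0}t\Big)\le18\,\Gamma_\times .
\]
Discarding the two halves of $\Phi_t$ is a local operation that turns $[\widetilde U]$ into $[U]$. So Eq.~\eqref{eq:LOx} gives $\gamma_\LOx(U)\le36\,\Gamma_\times$.

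\medskip
\emph{Joint weights.} Let $K=U/\sqrt{\Gamma_\LO}$ and $L=\lceil\log d_A\rceil\ge1$. We must show that $\gamma_\LO(K)\le72L^2$.

Choose $X_{cc},X_{cr},X_{rc}$ for $K$ as in Eq.~\eqref{eq:Xpq}, with $\mu=\nu=1$. Put
\[
X=X_{cc}+X_{cr},\qquad Y=(X_{cc}^{-1}+X_{rc}^{-1})^{-1}.
\]
Then $Y\le X_{cc}\le X$, $Y\le X_{rc}$ and $X^{-1}\le X_{cr}^{-1}$. Equations~\eqref{eq:X} and~\eqref{eq:Y} give a decomposition $K=\sum_ia_i\ox b_i$ and numbers $0<y_i\le1$ with
\begin{equation}\label{eq:four}
c(a)\le2,\qquad r(b)\le1,\qquad\Big\|\sum_iy_i\,a_ia_i^\dg\Big\|\le1,\qquad\Big\|\sum_iy_i^{-1}b_i^\dg b_i\Big\|\le2 .
\end{equation}
Let $j_i=\min\{L,\lfloor\log(1/y_i)\rfloor\}$ and $t_i=2^{j_i}$. Then $t_i\le1/y_i$ and $1/t_i\le2y_i+1/d_A$.

We attach to the $i$th term a maximally entangled state of rank $t_i$. Give Alice a register with basis labelled by $(x,z)\in\{0,1\}^L\times\{\pm1\}^{L+1}$, and give Bob one with basis labelled by $x'\in\{0,1\}^L$. For $j=0,\dots,L$, define
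\[
f_j(x,z,x')=z_j(-1)^{x_1x'_1+\dots+x_jx'_j},\qquad\ket{\chi_j}=2^{-(3L+1)/2}\sum_{x,z,x'}f_j(x,z,x')\,\ket{x,z}\ket{x'} .
\]
Up to local unitaries, $\chi_j$ is a product of $j$ Bell pairs and local pure states. Hence $\ket{\chi_j}=2^{-j/2}\sum_{l=1}^{2^j}\ket{e_{jl}}\ket{e'_{jl}}$, with both families orthonormal for each fixed $j$. Set
\[
\widetilde K=\sum_i\ket{\chi_{j_i}}\ox a_i\ox b_i=\sum_i\sum_{l=1}^{t_i}\tilde a_{il}\ox\tilde b_{il},
\]
where $\tilde a_{il}=t_i^{-1/2}\ket{e_{j_il}}\ox a_i$ and $\tilde b_{il}=\ket{e'_{j_il}}\ox b_i$. We use $\sum_l\ketbra{e_{jl}}{e_{jl}}\le I$, its analogue for Bob, the bound $r(a)\le d_A\,c(a)$, and Eq.~\eqref{eq:four}. They give
\begin{align*}
c(\tilde a)&=c(a)\le2,& r(\tilde a)&\le\Big\|\sum_it_i^{-1}a_ia_i^\dg\Big\|\le2+\frac{r(a)}{d_A}\le4,\\
c(\tilde b)&=\Big\|\sum_it_i\,b_i^\dg b_i\Big\|\le2,& r(\tilde b)&\le r(b)\le1 .
\end{align*}
By Eqs.~\eqref{eq:GT} and~\eqref{eq:LOx}, $\gamma_\LOx(\widetilde K)\le2\cdot6\cdot3=36$.

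After each term of this QPD, the parties measure their new registers in the computational basis. They multiply the weight by
\[
w(x,z,x')=1+\sum_{0\le k<k'\le L}f_kf_{k'} .
\]
Let $W$ be the diagonal operator with these entries. For uniform $(x,z,x')$, the factors $z_j$ make $f_0,\dots,f_L$ independent uniform signs. Therefore $\bra{\chi_{j'}}W\ket{\chi_j}=\EE\,wf_jf_{j'}=1$ for all $j$ and $j'$, equal or not. Tracing $W\widetilde K\rho\widetilde K^\dg$ over the new registers thus gives $K\rho K^\dg$.

Finally, $|w|\le1+L(L+1)/2\le2L^2$. Each modified term is therefore $2L^2$ times an element of $\LO$, and $\gamma_\LO(K)\le72L^2$. \qed

\section{Proof of Theorems~\ref{thm:oneway} and~\ref{thm:twoway} for LOCC- and SEP-assisted sampling cost}\label{app:LOCC}

\emph{One-way communication.} Choose $X_{cc}$ and $X_{cr}$ as in Eq.~\eqref{eq:Xpq}, with $\mu=1$ and $\nu=\Gamma_\to$. The decomposition belonging to $X=X_{cc}+X_{cr}$ has $c(a)\le2$ and $c(b),r(b)\le\Gamma_\to$. By Eq.~\eqref{eq:KH}, $U=\lambda K_0$ with $K_0$ of type $\to$ and $\lambda^2\le6\,\Gamma_\to$. Lemma~\ref{lem:interfere} gives $\gamma_\to(U)\le12\,\Gamma_\to$. The other direction is symmetric.

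\medskip
\emph{Two-way communication.} Let $\Gamma=\max\{N_{cc},\sqrt{N_{cc}N_{rr}}\}$. In Eq.~\eqref{eq:Xpq}, take $X=X_{cc}$ with $\mu=\nu=\sqrt{N_{cc}}$, and $Y=X_{rr}$ with $\mu=\nu=\sqrt{N_{rr}}$. Equations~\eqref{eq:X} and~\eqref{eq:Y} give a decomposition of $U$ and numbers $y_i>0$ with
\[
c(a),\,c(b)\le\sqrt{N_{cc}},\qquad\Big\|\sum_iy_i\,a_ia_i^\dg\Big\|,\ \Big\|\sum_iy_i^{-1}b_ib_i^\dg\Big\|\le\sqrt{N_{rr}} .
\]
Split the sum into two parts, which does not increase the column sizes. The terms with $y_i\le1$ have row size at most $\sqrt{N_{rr}}$ on Bob's side. The terms with $y_i>1$ have row size at most $\sqrt{N_{rr}}$ on Alice's side. Apply Eq.~\eqref{eq:KH} to the first part and its mirror image to the second. This gives
\[
U=\lambda_0K_0+\lambda_1K_1,\qquad\lambda_0^2,\ \lambda_1^2\le3\Gamma,
\]
with $K_0$ of type $\to$ and $K_1$ of type $\leftarrow$. By Lemma~\ref{lem:interfere}, $\gamma_\LOCC(U)\le2(2\sqrt{3\Gamma})^2=24\,\Gamma$.

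\medskip
\emph{Separable operations.} We use an operator analogue of the pure-state construction of Vidal and Tarrach~\cite{VT}. Take a decomposition with $c(a),c(b)\le\sqrt{N_{cc}}$. By adding one term of the form $a\ox0$ and one of the form $0\ox b$, we can arrange that
\[
\sum_ia_i^\dg a_i=\sqrt{N_{cc}}\,I,\qquad\sum_ib_i^\dg b_i=\sqrt{N_{cc}}\,I .
\]
Then $\cA=N_{cc}^{-1/2}\sum_i[a_i]$ and $\cB=N_{cc}^{-1/2}\sum_i[b_i]$ are channels. Let $g_i$ be independent standard complex Gaussians. From $\EE\,g_i\bar g_j\bar g_kg_l=\delta_{ij}\delta_{kl}+\delta_{ik}\delta_{jl}$ we get
\[
\EE\,[K_g]=[U]+N_{cc}\,\cA\ox\cB,\qquad K_g=\Big(\sum_ig_ia_i\Big)\ox\Big(\sum_j\bar g_jb_j\Big).
\]
The left-hand side is a separable map, and the right-hand side is $N_{cc}+1$ times a channel. Hence $\gamma_\SEP(U)\le(N_{cc}+1)+N_{cc}$. \qed

\begin{proof}[Proof of Remark~\ref{rem:rains}]
Let $J$ be the Choi matrix of $[U]$. The bound of Ref.~\cite{JZW} states that $\gamma_\PPT^\infty(U)\ge2^{R^{2\to2}_{\max}}$, where
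\[
2^{R^{2\to2}_{\max}}=\max\big\{\tr JY\;:\;Y,R\ge0,\ \tr R=1,\ -R_{AB}\ox I\le Y^{T_{BB'}}\le R_{AB}\ox I\big\}.
\]
By Theorem~\ref{thm:twoway} and Remark~\ref{rem:channels}, this value is at most $N_{cc}$. Conversely, let $\sum_is_i\,e_i\ox e'_i$ be the Schmidt decomposition of an optimal $v_{cc}^{\rho,\omega}(U)$. Put $\Omega=\sum_ie_i\ox e_i'$ and $D=\sqrt{\rho^T}\ox\sqrt{\omega^T}\ox I$. The partial transpose of $\ketbra\Omega\Omega$ has operator norm one. So $Y=D\ketbra\Omega\Omega D$ and $R=\rho^T\ox\omega$ are feasible, and $\tr JY=(\sum_is_i)^2=N_{cc}$.
\end{proof}

\section{Proofs for specific operations}\label{app:examples}

\begin{proof}[Proof of Proposition~\ref{prop:hop}]
With $Z=2\ketbra00-I$ we have $H^2=(I-Z\ox Z)/2$, which is a projector. Hence
\begin{equation}\label{eq:hop}
U_\theta=\cos^2(\theta/2)\,I\ox I+\sin^2(\theta/2)\,Z\ox Z+i\sin\theta\,H .
\end{equation}
For any $\tau>0$, $H$ has a decomposition in which each party's family consists of the operators $\tau\ketbra0k$ and $\tau^{-1}\ketbra k0$. This family has column size $\max\{\tau^2,m\tau^{-2}\}$ and row size $\max\{m\tau^2,\tau^{-2}\}$. The choice $\tau=m^{1/4}$ gives $N_{cc}(H)\le m$, and $\tau=1$ gives $N_{cr}(H)\le m^2$. By the triangle inequality,
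\[
\sqrt{N_{cc}(U_\theta)}\le1+\sqrt m\,\sin\theta,\qquad\sqrt{N_{cr}(U_\theta)}\le1+m\sin\theta .
\]

Both bounds are attained in Lemma~\ref{lem:norms}(i). For the first, take $\rho=\omega=\frac12\ketbra00+\frac1{2m}\sum_{k\ge1}\ketbra kk$. The operators $\sqrt\rho$, $Z\sqrt\rho$, $\ketbra0k\sqrt\rho$ and $\ketbra k0\sqrt\rho$ are pairwise orthogonal. By Eq.~\eqref{eq:hop}, the Schmidt coefficients are $\cos^2(\theta/2)$, $\sin^2(\theta/2)$, and $2m$ copies of $\sin\theta/(2\sqrt m)$. For the second, take $\rho=\omega=\ketbra00$. Then
\[
v_{cr}^{\rho,\omega}(U_\theta)=\ketbra00\ox\ketbra00+i\sin\theta\sum_{k=1}^m\ketbra k0\ox\ketbra0k ,
\]
whose Schmidt coefficients sum to $1+m\sin\theta$.

Finally, $U_\theta^T=U_\theta$ gives $N_{rr}=N_{cc}$, and the symmetry between the parties gives $N_{rc}=N_{cr}$. Theorems~\ref{thm:LO}--\ref{thm:twoway} now give the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:extent}]
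Every square contraction is a convex combination of unitaries, so $\|U\|_\pi^2\le\xi(U)\le2\|U\|_\pi^2$. Put $N=\max_{p,q}N_{pq}(U)$. Lemma~\ref{lem:norms}(ii) gives $N\le\|U\|^2_\pi$. Lemma~\ref{lem:common} with all four parameters equal to $\sqrt N$, followed by Eq.~\eqref{eq:GT}, gives $\|U\|_\pi^2\le16N$. Applying these bounds to $U^{\ox n}$ proves $\xi^\infty(U)=N$.

Let $\phi$ and $\phi'$ be maximally entangled unit vectors of ranks $s$ and $s'$. Expanding in their Schmidt bases writes $\sqrt{ss'}\,\ketbra\phi{\phi'}$ as a sum of products of matrix units. Each party's family has column size $s$ and row size $s'$. Thus $\ketbra\phi{\phi'}$ satisfies
\[
N_{cc}\le s/s',\qquad N_{cr},\,N_{rc}\le1,\qquad N_{rr}\le s'/s .
\]
Now $V_m=I+\sum_{j\in\mathbb Z_3}(\ket{\phi_{j+1}}-\ket{\phi_j})\bra{\phi_j}$, so the triangle inequality gives
\[
N_{cc}(V_m)\le(2\sqrt m+5)^2,\qquad N_{cr}(V_m),\,N_{rc}(V_m)\le49,\qquad N_{rr}(V_m)\le(m+6)^2 .
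\]
The vector $\phi_0$ is a product, and $V_m\phi_0=\phi_1$ while $V_m^\dg\phi_0=\phi_2$. Hence $N_{cc}(V_m)\ge m$ and $N_{rr}(V_m)\ge m^2$. The three estimates follow from Theorem~\ref{thm:LO} and the formula for $\xi^\infty$.
\end{proof}

\end{document}
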